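\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\relu}{\operatorname{Relu}}
\newcommand{\srs}{\operatorname{srs}}
\newcommand{\cls}{\operatorname{cls}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\quad}

\title{The Optimal Depth of In-context Learning\\ on Top of a Perfect Weights Component}
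\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Transformer that learns in context must represent each example and must infer the task from the examples together. Fu et al.\ (2024) separate these two jobs on a task in which one of $n_e$ factors, each with $n_v$ values, determines the label through a random mapping. Given a perfect representation of the factors, they obtain a nontrivial accuracy on sequences of length $L$ with three more layers, at least $n_e$ heads and hidden size $O(n_en_v+L)$. We show that two layers with one head each compute the \emph{exact Bayes posterior} of the hidden factor and of the label, at every context length. The hidden size and the MLP width are $O(n_en_v)$, independent of $L$. We also show that the second layer is necessary at polynomial width. One layer can be Bayes-optimal for all $L$, but the least MLP width that allows this is $n_v^{\Theta(n_e)}$ for large $n_e\le n_v^{0.49}$. In general its logarithm is $\min\{n_e,\sqrt{n_v}\}$ up to logarithmic factors. The lower bound holds for every number of heads, hidden size, position embedding and numerical precision.
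\end{abstract}

\section{Introduction}

This paper concerns the size of the network that in-context learning requires once the individual examples are well represented. The question comes from \citet{fu2024}, who study learning plateaus on a controlled task. An image is described by $n_e$ factors with $n_v$ values each. In each sequence, one hidden factor determines the labels through a random mapping, and the model has to infer both from the context. \textit{Our aim is to find the depth, the number of heads and the hidden size needed to solve this task optimally.}

\head{Weights component and the earlier construction}
\citet{fu2024} call the part of the representation that does not depend on the context the \emph{weights component}. It is \emph{perfect} if a one-hot code of every factor can be read from it linearly. Their main theoretical result, the proposition of their construction analysis, adds three layers to a perfect weights component. It uses at least $n_e$ heads and hidden size $O(n_en_v+L)$. For $i$ context examples it states a probability $\srs_i$ of finding the hidden factor after two layers, and the accuracy
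\begin{equation}\label{eq:fu}
\cls_i=\bigl(1-(1-1/n_v)^i\bigr)\srs_i+(1-\srs_i)/n_v
\end{equation}
after three. For $i\ge1$ the error $1-\cls_i$ is at least $(1-1/n_v)^i$. They do not compare this with the best possible error, and they give no lower bound on the network.

\head{Key observations}
Every factor partitions the context positions according to its values, and so do the labels. The posterior depends on which factors give the same partition as the labels. A weighted sum of positions identifies one class of a partition, so one attention layer can compare classes. A second weighted sum gives a quadratic form that identifies the whole partition. With only one layer, the MLP has to assemble the partition from its classes. \textit{On suitable long contexts, each neuron can check only a few classes}, and this forces the MLP to be very wide.

\head{Contributions}
Table~\ref{tab} summarizes the results, all of which are in the architecture of \citet{fu2024}.
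\textbf{a)} Two single-head layers of size $O(n_en_v)$ compute both posteriors exactly (Theorem~\ref{thm:two}). No predictor performs better, and the hidden size is optimal up to a constant factor.
\textbf{b)} One single-head layer of polynomial size already finds the hidden factor optimally. For $n_v\ge3$ its label error decays at a strictly faster exponential rate than \eqref{eq:fu} allows. With a wider MLP its accuracy is Bayes-optimal (Theorem~\ref{thm:one}).
\textbf{c)} We prove a nearly matching lower bound on that width (Theorem~\ref{thm:lower}). Hence two is the least depth at which size polynomial in $n_e$ and $n_v$ gives Bayes-optimal accuracy for all $L$.

\begin{table}[t]
\centering\small
\caption{Layers added to a perfect weights component. Here $\rho=1-2(n_v-1)/n_v^2$. The last two rows are shown for large $n_e\le n_v^{0.49}$.}
\label{tab}
\medskip
\begin{tabular}{lccccl}
\toprule
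 & Layers & Heads & Hidden size & MLP width & Label prediction\\
\midrule
\citet{fu2024} & 3 & $\ge n_e$ & $O(n_en_v+L)$ & not stated & error $\ge(1-1/n_v)^i$\\
Theorem~\ref{thm:two} & 2 & 1 & $O(n_en_v)$ & $O(n_en_v)$ & exact posterior\\
Theorem~\ref{thm:one}(a) & 1 & 1 & $O(n_en_v)$ & $O(n_en_v^2)$ & error $\le n_en_v\rho^i$\\
Theorem~\ref{thm:one}(b) & 1 & 1 & $O(n_en_v)$ & $n_v^{O(n_e)}$ suffices & Bayes-optimal\\
Theorem~\ref{thm:lower} & 1 & any & any & $n_v^{\Omega(n_e)}$ is needed & Bayes-optimal\\
\bottomrule
\end{tabular}
\end{table}

\section{Related works}

\head{Constructions for in-context learning}
The closest work is \citet{fu2024}. We take from it the task, the architecture, and the idea of encoding a set of matching positions as one number. \citet{abernethy2023} construct Transformers that find in context which input coordinate is copied to the label. Their task has no unknown relabeling, and their guarantee is a sample complexity bound. \citet{bai2023} obtain nearly Bayes-optimal prediction for mixtures of noisy linear models. The usual mechanism for retrieving a label is the two-layer induction head \citep{olsson2022}, which first joins neighboring tokens. Our constructions do not join an image to its label. They are closer to the palindrome test of \citet{koz2024}, which compares two weighted sums of positions.

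\head{Lower bounds for one-layer Transformers}
\citet{sanford2024} bound the product of heads, dimension and precision for the induction heads task. \citet{koz2024} allows infinite precision and shows, for two other tasks, that the dimension or the MLP must be polynomially large. \citet{koz2026} and \citet{hsu2026} treat parity, and \citet{rajaraman2026} count heads in attention-only models. These works concern softmax attention and different tasks. Our bound concerns the MLP width alone and is superpolynomial in the parameters of the task.

\head{Polynomials and threshold circuits}
Several of our tools come from circuit complexity. Random restrictions were combined with the Littlewood--Offord lemma by \citet{kane2016} for threshold gates, and by \citet{mukherjee2017} for ReLU gates. Deriving size bounds from threshold degree goes back to \citet{krause1997}. The degree bound that we use was proved by \citet{bun2021} and sharpened by \citet{sherstov2019}. Theorem~\ref{thm:one}(b) uses two standard devices: clearing denominators \citep{beigel1995} and summing polynomial approximations of conjunctions \citep{klivans2004}.

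\section{Problem Design}

\subsection{Dataset Construction}

\head{Notations}
We write $[n]=\{1,\dots,n\}$, and $\log$ has base two. Throughout, $n_v\ge2$. An image $\bx_j$ is identified with its factor values $(v_j^{(1)},\dots,v_j^{(n_e)})\in[n_v]^{n_e}$. For $0\le i<L$, the context is $s_c=((\bx_1,y_1),\dots,(\bx_i,y_i))$. The prompt is $\bx_p=\bx_{i+1}$, with values $v_p^{(e)}$ and label $y_p$. We treat the label as factor $0$ and write $v_j^{(0)}=y_j$.

\begin{definition}[The setting $D_{\mathrm{rnd}}$]
The hidden factor $e_h$ is uniform in $[n_e]$, the mapping $m$ is a uniform permutation of $[n_v]$, and the values $v_j^{(e)}$ with $e\ge1$ are uniform in $[n_v]$. All of these are independent. The labels are $y_j=m(v_j^{(e_h)})$.
\end{definition}

The \emph{context component score} of a predictor is the probability that it identifies $e_h$ from $(s_c,\bx_p)$. Its \emph{accuracy} is the probability that it identifies $y_p$. Either is \emph{Bayes-optimal} if no function of $(s_c,\bx_p)$ does better.

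\subsection{Analysis}

For $0\le e\le n_e$, let $A_v^{(e)}=\{j\le i:v_j^{(e)}=v\}$. For fixed $e$, the nonempty sets $A_v^{(e)}$ partition $[i]$. A factor $e\ge1$ is \emph{consistent} if its partition equals that of the labels. Define
\[
\chi_e=\one[e\text{ is consistent}],\qquad
V_{e,y}=\one\Bigl[A^{(e)}_{v_p^{(e)}}=A^{(0)}_y\Bigr],\qquad
Z_y=\one\bigl[A_y^{(0)}=\emptyset\bigr].
\]
We think of $V_{e,y}$ as a vote of factor $e$ for label $y$. Let $u=\sum_yZ_y$ be the number of unseen labels, and let
\[
\kappa_y=Z_y+u(1-Z_y)+\one[u=0].
\]

\begin{proposition}\label{prop:post}
For every $(s_c,\bx_p)$ of positive probability,
\begin{equation}\label{eq:post}
\sP(e_h=e\mid s_c,\bx_p)\propto\chi_e,\qquad
\sP(y_p=y\mid s_c,\bx_p)\propto\kappa_y\sum_{e=1}^{n_e}\chi_eV_{e,y}.
\end{equation}
The Bayes-optimal context component score is $\E\bigl[(1-(1-\pi)^{n_e})/(n_e\pi)\bigr]$, where $\pi=n_v!/(u!\,n_v^i)$.
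\end{proposition}

The proof is in Appendix~\ref{app:post}. We use this optimum as the benchmark because the formula for $\srs_i$ in \citet{fu2024} is not always attainable. For $n_e=n_v=2$ it gives $\srs_1=7/8$. With one context example both factors are consistent, so the optimum is $1/2$.

\subsection{Model and evaluation framework}

\begin{definition}[Transformer]\label{def:tf}
As in \citet{fu2024}, attention is causal and has no softmax. One layer maps the row vectors $\bh_t\in\mathbb{R}^d$ to $\bh_t^+$, where
\[
\ba_t=\bh_t+\sum_{l}\sum_{t'<t}\bigl\langle\bh_t\bW_Q^{l},\bh_{t'}\bW_K^{l}\bigr\rangle\,\bh_{t'}\bW_V^{l}\bW_O^{l},
\qquad
\bh_t^+=\ba_t+\relu(\ba_t\bW_1)\bW_2 .
\]
Here $l$ ranges over the heads and $\bW_1\in\mathbb{R}^{d\times D}$. We call $d$ the \emph{hidden size} and $D$ the \emph{MLP width}.
\end{definition}

\begin{definition}[Perfect weights component]\label{def:perfect}
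We use the normal form from which the construction of \citet{fu2024} starts. Example $j$ occupies the two tokens
\[
\bh_{2j-1}=(\mathbf{f}_j,\mathbf{0},\bp_j,\mathbf{0}),\qquad
\bh_{2j}=(\mathbf{0},\mathbf{y}_j,\bp_j,\mathbf{0}).
\]
The vector $\mathbf{f}_j\in\{0,1\}^{n_en_v}$ concatenates the one-hot codes of the factor values, $\mathbf{y}_j$ is the one-hot label, and $\bp_j$ is a position embedding. We count the layers that follow this representation.
\end{definition}

Two linear readouts of the final representation of the prompt token $2i+1$ give one output per factor and one per label. Each prediction is the index of the largest output, with ties going to the smallest index.

\citet{fu2024} take $\bp_j$ to be one-hot in $\mathbb{R}^L$. Our constructions take $\bp_j=(1,w_j)$ with a positive integer $w_j$. This is a linear image of the one-hot vector. They therefore also run on the one-hot embedding, if its $L$ coordinates are carried along. Our lower bound allows any $\bp_j$.

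\section{Two layers and the weights component}

\begin{theorem}\label{thm:two}
For all $n_e,n_v,L$ there is a two-layer Transformer with one head per layer and
\[
d=2n_en_v+3n_e+4n_v+4,\qquad D\le 11\,n_en_v,
\]
whose readouts equal the right-hand sides of \eqref{eq:post} on every input and for every $0\le i<L$. In particular, its context component score and its accuracy are Bayes-optimal at every context length. Its weights and activations are integers of $O(L\log n_v+\log n_e)$ bits.

For every $\varepsilon\in(0,1)$ there is also a Transformer of the same dimensions that uses integers of $O(\log(n_en_vL/\varepsilon))$ bits. With probability at least $1-\varepsilon$ over the sequence, it has these readouts at all $L$ prompts.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. For comparison, the construction of \citet{fu2024} uses the numbers $2^0,\dots,2^L$.

\head{The hidden size is optimal up to a constant factor.}
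With a perfect weights component, every function $\bx\mapsto\one[v^{(e)}=v]$ is linear in the representation of $\bx$. These functions span a space of dimension $n_e(n_v-1)+1$. So the hypothesis alone forces $d\ge n_e(n_v-1)+1$.

\section{Removing the Second Layer}

\subsection{What one layer can do}

\begin{theorem}\label{thm:one}
For all $n_e,n_v,L$, each of the following is achieved by a one-layer Transformer that has one head, hidden size $O(n_en_v)$, and a Bayes-optimal context component score for every $0\le i<L$.
\begin{enumerate}
\item[(a)] $D\le12n_en_v^2$, and for every $i$ the accuracy is at least $1-n_en_v\rho^i$, where $\rho=1-2(n_v-1)/n_v^2$.
\item[(b)] $D\le n_e\,n_v^{O(\min\{n_e,\sqrt{n_v\log(n_en_v)}\})}$, and for every $i$ the accuracy is Bayes-optimal.
\end{enumerate}
\end{theorem}

The proof is also in Appendix~\ref{app:upper}. Note that $\rho<1-1/n_v$ when $n_v\ge3$.

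\subsection{What one layer costs}

Call a Transformer \emph{reliable at length $i$} if it predicts $y$ on every input of positive probability with $i$ context examples and $\sP(y_p=y\mid s_c,\bx_p)=1$. Thus it only has to be right when the context determines the answer. Bayes-optimal accuracy implies reliability.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $r$ be an even integer with $C\le r\le n_e$ and $n_v\ge Cr^2\log r$, and let $i\ge n_v^{12r}$. Every one-layer Transformer that is reliable at length $i$ has MLP width
\[
D\ge\Bigl(\frac{n_v}{r^2\log r}\Bigr)^{cr}.
\]
The number of heads, the hidden size, the position embedding and the real weights are unrestricted.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Let $D_1(n_e,n_v)$ be the least $D$ such that, for every $L$, some one-layer Transformer of MLP width $D$ has Bayes-optimal accuracy for all $i<L$.

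\begin{corollary}
Fix $\delta\in(0,1/2)$. If $n_e$ is sufficiently large and $n_e\le n_v^{1/2-\delta}$, then $D_1=n_v^{\Theta(n_e)}$. For all sufficiently large $n_e$ and $n_v$,
\[
\Omega\Bigl(\min\Bigl\{n_e,\sqrt{n_v/\log n_v}\Bigr\}\Bigr)\le\log D_1\le\log n_e+O\Bigl(\min\Bigl\{n_e,\sqrt{n_v\log(n_en_v)}\Bigr\}\log n_v\Bigr).
\]
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{thm:one}(b). For the first lower bound take $r=2\lfloor n_e/2\rfloor$ in Theorem~\ref{thm:lower}, so that $n_v/(r^2\log r)\ge n_v^{\delta}$. For the second, assume without loss of generality that $C\ge2$ and take the largest admissible $r$.
\end{proof}

\section{Discussion}

\head{Q1: Where does the cost of one layer come from?}
It comes from the randomness of the mapping. If $m$ is drawn from a set $\mathcal M$ of permutations, one layer of MLP width $3n_en_v|\mathcal M|$ computes the label posterior up to normalization (Appendix~\ref{app:ext}). In the setting $D_{\mathrm{fix}}$ of \citet{fu2024}, where $|\mathcal M|=1$, one small layer is therefore optimal. The setting $D_{\mathrm{rnd}}$, in which they observe long plateaus, needs two.

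\head{Q2: Do the constructions need linear attention or uniform images?}
They need neither. With a start token and a constant number of extra coordinates, softmax attention reproduces them exactly (Appendix~\ref{app:ext}). Formula \eqref{eq:post} holds for any joint distribution of the images that is independent of $(e_h,m)$. So the exact networks of Theorems~\ref{thm:two} and~\ref{thm:one}(b) are Bayes-optimal for all such distributions at once.

\section{Conclusion}

On top of a perfect weights component, two single-head layers solve the hidden factor task exactly, and their size is proportional to that of the representation. One layer can make equally good predictions for all context lengths, but in general only with superpolynomial MLP width.

\section{Limitation}

Our results describe what a Transformer can represent. They do not show that training finds these networks, and they do not bound the length of a plateau. The constructions test exact equalities, so they rely on noiseless codes and labels. The lower bound is proved for Definition~\ref{def:tf}, which has linear attention and one hidden ReLU layer. It is a worst-case statement about long contexts, and it does not exclude a width that grows linearly with $L$. The hard inputs are rare under $D_{\mathrm{rnd}}$, as they must be by Theorem~\ref{thm:one}(a). Outside the range $n_e\le n_v^{1/2-\delta}$, logarithmic factors separate our bounds on $\log D_1$.

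\appendix

\section{Proof of Proposition~\ref{prop:post}}\label{app:post}

\begin{proof}
The pair $(e_h,m)$ is uniform and independent of the images. Its posterior is therefore uniform on the pairs $(e,m)$ with $m(v_j^{(e)})=y_j$ for all $j\le i$. An inconsistent factor belongs to no such pair. For a consistent factor, $m$ is determined on the $n_v-u$ values that occur in the context, and it is an arbitrary bijection from the other $u$ values to the unseen labels. Every consistent factor thus belongs to exactly $u!$ pairs, which gives the first formula.

Now condition also on $e_h=e$. If $v_p^{(e)}$ occurs in the context, then $y_p$ is the unique $y$ with $V_{e,y}=1$, and this label has $Z_y=0$. Otherwise $V_{e,y}=Z_y$ for all $y$, and $y_p$ is uniform on the $u$ unseen labels. In both cases
\[
\sP(y_p=y\mid e_h=e,s_c,\bx_p)=\frac{\kappa_yV_{e,y}}{\max\{u,1\}}.
\]
Averaging over the consistent factors gives the second formula.

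By the first formula, the optimal score is $\E[1/\sum_e\chi_e]$. Given $e_h$ and the labels, a column $(v_j^{(e)})_{j\le i}$ with $e\ne e_h$ is uniform on $n_v^i$ words, of which $n_v!/u!$ are consistent. These columns are independent. Hence $\sum_e\chi_e=1+X$ with $X\sim\mathrm{Bin}(n_e-1,\pi)$, and $\E[1/(1+X)]=(1-(1-\pi)^{n_e})/(n_e\pi)$.
\end{proof}

\section{Construction analysis: Theorems~\ref{thm:two} and~\ref{thm:one}}\label{app:upper}

\head{Notation}
For $w\in[K]^L$ and $0\le e\le n_e$, define the fingerprints
\[
S_v^{(e)}=\sum_{j\in A_v^{(e)}}w_j,\qquad
\Phi^{(e)}=\sum_{1\le a<j\le i}w_aw_j\,\one\bigl[v_a^{(e)}=v_j^{(e)}\bigr].
\]
We say that $w$ \emph{separates} the context if, for all $e\ge1$ and all $v,y$,
\[
S_v^{(e)}=S_y^{(0)}\iff A_v^{(e)}=A_y^{(0)},\qquad\qquad
\Phi^{(e)}=\Phi^{(0)}\iff\chi_e=1 .
\]
Let $\bg_t$ denote the first two blocks of $\bh_t$ in Definition~\ref{def:perfect}, with coordinates $\bg_t[e,v]$ for $0\le e\le n_e$. Thus $\bg_t[e,\cdot]$ is the one-hot code of $v_j^{(e)}$ if $t=2j-1$ and $e\ge1$, or if $t=2j$ and $e=0$. In the other cases it is zero.

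\subsection{Proof Sketch}

The first attention layer computes all the $S_v^{(e)}$. The first MLP keeps, at each token, the fingerprints of the classes to which that token belongs. The second attention layer sums these to obtain $\Phi^{(e)}$. Every term of \eqref{eq:post} is then a conjunction of linear equalities, and three neurons can test it. With one layer we do not have $\Phi^{(e)}$, so we approximate $\chi_e$ by a function of the number of unmatched label classes.

\subsection{Proof of useful lemmas}

\begin{lemma}\label{lem:hash}
(a) For $K=2n_v^{2L+2}$, some $w\in[K]^L$ separates every context of length less than $L$.
(b) For $K=\lceil2n_en_v^2L/\varepsilon\rceil$, some $w\in[K]^L$ separates all $L$ contexts of a random sequence with probability at least $1-\varepsilon$.
\end{lemma}

\begin{proof}
The implications from right to left always hold. Fix one factor column and one label column, both in $[n_v]^i$. Distinct sets give distinct linear forms in $w$. Distinct partitions give distinct quadratic forms, because they disagree on some pair $a<j$. For these two columns it therefore suffices that at most $n_v^2$ nonzero linear forms and at most one nonzero quadratic form do not vanish at $w$.

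A nonzero polynomial of degree $k$ vanishes at a uniform point of $[K]^L$ with probability at most $k/K$ \citep{schwartz1980}. So a uniform $w$ fails for the two columns with probability at most $(n_v^2+2)/K\le2n_v^2/K$. For (a), take a union bound over all $\sum_{i<L}n_v^{2i}<n_v^{2L}$ pairs of columns. For (b), take a union bound over the $n_eL$ pairs in one sequence, average over the sequence, and fix the best $w$.
\end{proof}

\begin{lemma}\label{lem:gate}
Let $z_1,\dots,z_k$ and $\kappa$ be linear functions of the input of an MLP. Suppose that on the inputs of interest the $z_a$ are integers with $|z_a|\le B$, and that $0\le\kappa\le B$, where $B$ is a positive integer. Then three neurons compute $\kappa\prod_a\one[z_a=0]$ on these inputs.
\end{lemma}

\begin{proof}
The integer $z=\sum_a(B+1)^{a-1}z_a$ is zero only if every $z_a$ is zero, because its last nonzero term is larger in absolute value than the sum of the earlier ones. The expression
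\[
\relu(Bz+\kappa)+\relu(Bz-\kappa)-2\relu(Bz)
\]
equals $\kappa$ at $z=0$. For $z\ge1$ its three arguments are nonnegative and cancel. For $z\le-1$ they are all nonpositive.
\end{proof}

Every token has a coordinate equal to $1$, so affine functions count as linear here.

\subsection{Construction of the two-layer Transformer}

Take $w$ from Lemma~\ref{lem:hash}. Each step below writes into its own block of coordinates, which is initially zero.

\head{1) Layer 1}
The head has the scalar query $1$ and the scalar key $w_j$, both read from the position embedding. Its value is $\bg_t$. At token $t$ it writes
\[
\bs_t=\sum_{t'<t}w_{\lceil t'/2\rceil}\,\bg_{t'} .
\]
The entries of $\bs_t$ are integers in $[0,LK]$. For $0\le e\le n_e$, the MLP writes
\[
\bU_t[e]=\sum_v\relu\bigl(\bs_t[e,v]-LK(1-\bg_t[e,v])\bigr)=\sum_v\bg_t[e,v]\,\bs_t[e,v].
\]
It also writes $\relu(1-\bs_t[0,y])$ for every $y$. This takes $(n_e+2)n_v$ neurons.

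Of the two tokens of example $j$, exactly one carries factor $e$. At that token
\[
\bU_t[e]=\sum_{a<j}w_a\one\bigl[v_a^{(e)}=v_j^{(e)}\bigr],
\]
and at the other token $\bU_t[e]=0$. At the prompt token $t=2i+1$ we have
\[
\bs_t[e,v]=S_v^{(e)},\qquad
\bU_t[e]=S^{(e)}_{v_p^{(e)}}\quad(e\ge1),\qquad
\relu(1-\bs_t[0,y])=Z_y .
\]

\head{2) Layer 2}
The head has the same query and key, and its value is $\bU_t$. At the prompt token it writes
\[
\sum_{t'\le2i}w_{\lceil t'/2\rceil}\,\bU_{t'}[e]=\Phi^{(e)},\qquad 0\le e\le n_e .
\]
If $w$ separates the context, then
\[
\chi_e=\one\bigl[\Phi^{(e)}-\Phi^{(0)}=0\bigr],\qquad
V_{e,y}=\one\bigl[\bU_{2i+1}[e]-S_y^{(0)}=0\bigr].
\]
Both $Z_y$ and $u=\sum_yZ_y$ are linear in the representation, and
\[
\kappa_y\chi_eV_{e,y}=\chi_eV_{e,y}\one[Z_y-1=0]+u\,\chi_eV_{e,y}\one[Z_y=0]+\chi_eV_{e,y}\one[u=0].
\]
By Lemma~\ref{lem:gate}, nine neurons compute this quantity and three compute $\chi_e$. The matrix $\bW_2$ sums over $e$ and writes the right-hand sides of \eqref{eq:post} into $n_e+n_v$ output coordinates.

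\begin{proof}[Proof of Theorem~\ref{thm:two}]
The outputs are correct on every context that $w$ separates, and the weights do not depend on $i$. The blocks $\bg$, $\bp$, $\bs$, $\bU$, $Z$, $\Phi$ and the outputs have total dimension
\[
2(n_e+1)n_v+2+2(n_e+1)+n_v+(n_e+n_v)=2n_en_v+3n_e+4n_v+4 .
\]
The two MLP widths are $(n_e+2)n_v$ and $9n_en_v+3n_e$, both at most $11n_en_v$. Lemma~\ref{lem:gate} is used with $k\le3$, so all weights and activations are integers bounded by a fixed polynomial in $K,L,n_e,n_v$. The two parts of Lemma~\ref{lem:hash} give the two parts of the theorem.
\end{proof}

\subsection{Construction of the one-layer Transformers}

Take $w$ from Lemma~\ref{lem:hash}(a), and keep only the attention head of Layer 1. At the prompt token, call the following indicators \emph{atoms}:
\[
Q^{(e)}_{v,y}=\one\bigl[S_v^{(e)}=S_y^{(0)}\bigr],\qquad
Z_y=\one\bigl[S_y^{(0)}=0\bigr],\qquad
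\bg[e,v]=\one\bigl[\bg_{2i+1}[e,v]=1\bigr].
\]
Each atom tests an integer linear equality in the input of the MLP. By Lemma~\ref{lem:gate}, the MLP can compute any family of real polynomials in the atoms with three neurons per monomial. Only the blocks $\bg,\bp,\bs$ and the outputs are needed, so the hidden size is $O(n_en_v)$.

We use the polynomials
\[
V_{e,y}=\sum_v\bg[e,v]\,Q^{(e)}_{v,y},\qquad
\delta_e=\sum_y(1-Z_y)\Bigl(1-\sum_vQ^{(e)}_{v,y}\Bigr).
\]
They have $n_v$ and at most $2n_v(n_v+1)\le3n_v^2$ monomials, respectively. A nonempty label class equals $A_v^{(e)}$ for at most one $v$. So $\delta_e\in\{0,\dots,n_v\}$ counts the nonempty label classes that are not classes of factor $e$. The label classes cover $[i]$, and hence $\chi_e=\one[\delta_e=0]$.

In both parts of Theorem~\ref{thm:one}, the output for factor $e$ is $-\delta_e$. This takes at most $9n_en_v^2$ neurons. The predicted factor is always consistent, so the context component score is Bayes-optimal by Proposition~\ref{prop:post}.

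\subsection{Performance analysis}

\begin{proof}[Proof of Theorem~\ref{thm:one}(a)]
Let the output for label $y$ be $\sum_eV_{e,y}$, which takes $3n_en_v^2$ further neurons. We always have $V_{e_h,y_p}=1$. An error therefore requires $V_{e,y}=1$ for some $e$ and some $y\ne y_p$.

Condition on $e_h$, $m$ and $\bx_p$, and fix such a pair $(e,y)$. The event $V_{e,y}=1$ says that $\one[v_j^{(e)}=v_p^{(e)}]=\one[y_j=y]$ for all $j\le i$. These $i$ equalities are independent. If $e\ne e_h$, each has probability $n_v^{-2}+(1-1/n_v)^2=\rho$. If $e=e_h$, each has probability $1-2/n_v\le\rho$. A union bound over $(e,y)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}(b)]
Put $\eta=1/(2n_e)$ and $\tilde\kappa_y=Z_y+u(1-Z_y)+\eta$. This polynomial has at most $2n_v+2$ monomials, and $0<\tilde\kappa_y\le2n_v$.

Consider the numbers $\tilde\kappa_y\sum_e\chi_eV_{e,y}$. If $u=0$, they are $\eta$ times the integers $\kappa_y\sum_e\chi_eV_{e,y}$. If $u\ge1$, they exceed these integers by amounts in $[0,1/2]$. In both cases, every mode of the label posterior beats every other label by at least $\eta$.

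Put $\gamma=1/(10n_e^2n_v)$. If $|\tilde\chi_e-\chi_e|\le\gamma$ for all $e$, then replacing $\chi_e$ by $\tilde\chi_e$ changes each of these numbers by at most $2n_vn_e\gamma<\eta/2$. Hence every maximizer of
\begin{equation}\label{eq:approx}
y\longmapsto\tilde\kappa_y\sum_e\tilde\chi_eV_{e,y}
\end{equation}
is a posterior mode. We give two choices of $\tilde\chi_e$.

\textit{1. A rational function.} Take $\tilde\chi_e=1/(1+\delta_e/\gamma)$. Multiplying \eqref{eq:approx} by the positive number $\prod_e(1+\delta_e/\gamma)$ preserves its maximizers and gives the polynomials
\[
\tilde\kappa_y\sum_eV_{e,y}\prod_{e'\ne e}(1+\delta_{e'}/\gamma).
\]
Together they have at most $n_en_v^2(2n_v+2)(3n_v^2+1)^{n_e-1}=n_en_v^{O(n_e)}$ monomials.

\textit{2. A polynomial.} For every $n\ge1$ and $0<\gamma\le1/3$, there is a univariate polynomial $P$ of degree $O(\sqrt{n\log(1/\gamma)})$ with $|P(t)-\one[t=0]|\le\gamma$ for $t=0,\dots,n$ \citep{kahn1996,buhrman1999}. Take $n=n_v$ and $\tilde\chi_e=P(\delta_e)$. The polynomials \eqref{eq:approx} then have at most
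\[
n_en_v^2(2n_v+2)(3n_v^2+1)^{\deg P}=n_e\,n_v^{O(\sqrt{n_v\log(n_en_v)})}
\]
monomials in total. The cheaper of the two choices proves the claim.
\end{proof}

\subsection{Other mappings and softmax attention}\label{app:ext}

\head{Other distributions of the mapping}
A pair $(e,m)$ fits the context exactly when $A_v^{(e)}=A^{(0)}_{m(v)}$ for all $v$. If $m$ has a distribution supported on $\mathcal M$, the posterior of label $y$ is therefore proportional to
\[
\sum_e\sum_{m\in\mathcal M}\sP(m)\,\bg[e,m^{-1}(y)]\prod_vQ^{(e)}_{v,m(v)} .
\]
Over all $y$ there are $n_en_v|\mathcal M|$ monomials, and each takes three neurons.

\head{Softmax attention}
Prepend a flagged start token with $\bg=\mathbf{0}$ and zero attention output. It also has $\bU=\mathbf{0}$, so its value vanishes in both layers. Let $\Gamma_t=\sum_{1\le t'<t}w_{\lceil t'/2\rceil}$, which is less than $2LK$. Add $\ln w_{\lceil t/2\rceil}$ and $\ln(2LK-\Gamma_t)$ to the position embedding of each token $t\ge1$. With a two-dimensional query and key, token $t$ gives the score $\ln w_{\lceil t'/2\rceil}$ to token $t'\ge1$ and the score $\ln(2LK-\Gamma_t)$ to the start token. The softmax denominator is then always $2LK$. Multiplying the value matrix by $2LK$ recovers our linear head exactly.

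\section{Lower bound analysis: Theorem~\ref{thm:lower}}\label{app:lower}

\head{Notation}
A function of $z\in[r]^n$ is \emph{$k$-local} if it is a sum of functions that each depend on at most $k$ coordinates. The word $z$ \emph{misses} $l\in[r]$ if no coordinate equals $l$. For $o\in\{\pm1\}^r$, let $o^{\oplus l}$ be $o$ with coordinate $l$ negated. For $F:\{\pm1\}^r\to\mathbb{R}$, let $\|F\|=(\E F(o)^2)^{1/2}$ with $o$ uniform.

\subsection{Proof Sketch}

We embed a word $z$ in a long random context so that the consistent factors correspond to the symbols that $z$ misses. Each coordinate of $z$ alters a single example. If a neuron responds strongly to such an alteration, then with constant probability it also responds strongly to many unaltered examples with the same label. These examples are present at random, and their fluctuation hides all alterations of the same or smaller strength. As a result, the sign of the neuron depends on few coordinates of $z$. A narrow network is then $k$-local in $z$, and a known degree bound shows that no $k$-local function can give the right label.

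\subsection{Proof of useful lemmas}

\begin{lemma}\label{lem:quad}
If $r\ge2$ and $F:\{\pm1\}^r\to\mathbb{R}$ has degree at most two, then $\max_o|F(o)|\le r\|F\|$ and $\sP(|F(o)|\ge\|F\|/2)\ge1/144$.
\end{lemma}

\begin{proof}
There are at most $1+r+\binom r2\le r^2$ nonzero Fourier coefficients, so the first claim follows from Cauchy--Schwarz and Parseval. Bonami's lemma gives $\E F^4\le81\|F\|^4$ \citep[Chapter~9]{odonnell2014}. For $F\ne0$, the Paley--Zygmund inequality applied to $F^2$ bounds the probability below by $(3/4)^2/81=1/144$. The case $F=0$ is trivial.
\end{proof}

\begin{lemma}[\citealp{erdos1945}]\label{lem:lo}
Let $|a_1|,\dots,|a_t|\ge\ell>0$, and let $\tau_1,\dots,\tau_t$ be independent and uniform in $\{0,1\}$. Then $\sum_j\tau_ja_j$ lies in any given half-open interval of length $\ell$ with probability at most $\binom{t}{\lfloor t/2\rfloor}2^{-t}\le t^{-1/2}$.
\end{lemma}

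\begin{lemma}\label{lem:dual}
There is an absolute constant $c_0\in(0,1]$ with the following property. Let $r\ge4$ be even, $n=2\lceil r^2\log r\rceil$ and $k=\lfloor c_0r\rfloor$. There are distributions $\mu_1,\mu_2$ on $[r]^n$ such that:
\begin{enumerate}
\item[(i)] every $k$-local function has the same expectation under $\mu_1$ and $\mu_2$;
\item[(ii)] the set of missed symbols is always a nonempty subset of $\{1,\dots,r/2\}$ under $\mu_1$, and a nonempty subset of $\{r/2+1,\dots,r\}$ under $\mu_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Corollary~4.12 of \citet{sherstov2019}, which states the following for integers $n'>r'>1$. Suppose that a real polynomial in the indicators $\one[z_b=l]$ is positive on the words $z\in[r']^{n'}$ that miss no symbol and negative on all other words. Then its degree is
\[
\Omega\Bigl(\min\Bigl\{r',\sqrt{(n'-r')/(1+\log(n'-r'))}\Bigr\}\Bigr).
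\]
For $r'=r/2$ and $n'=n/2$ this is $\Omega(r)$. Choose $c_0$ so that it exceeds $c_0r$.

Map each word in $[r']^{n'}$ to the vector of its monomials of degree at most $k$. Consider the convex hulls of the images of the two kinds of words. They intersect, since otherwise a strictly separating hyperplane would give such a polynomial of degree at most $k$. So there are a distribution $\nu$ on words that miss a symbol and a distribution $\nu'$ on words that miss none, with the same marginals on every set of at most $k$ coordinates.

Let $\mu_1=\nu\otimes\nu'$ and $\mu_2=\nu'\otimes\nu$, where the symbols in the second half of the word are shifted by $r'$. These two distributions also have the same marginals on every set of at most $k$ coordinates, which gives (i). Property (ii) holds by construction.
\end{proof}

\subsection{Construction of the contexts}

Take $n$ and $k$ from Lemma~\ref{lem:dual}, and put
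\[
N=\lfloor n_v/2\rfloor-1,\qquad M=\lfloor(i-2)/N\rfloor-1 .
\]
For $C$ large, the hypotheses of Theorem~\ref{thm:lower} give $k\ge1$ and $n\le N$.

\head{1) Examples and prompt}
Split the factors into $r$ nonempty groups. In every image below, all factors in one group have the same value. Choose $N$ disjoint pairs of values $\{\lambda_b^{+1},\lambda_b^{-1}\}\subset\{3,\dots,n_v\}$, indexed by $b\in[N]$. We use the following examples.
\begin{itemize}
\item For $y\in\{1,2\}$, the example $\zeta_y$ has all its values and its label equal to $y$.
\item For $b\in[N]$ and $o\in\{\pm1\}^r$, the example $\xi_b(o)$ has the value $\lambda_b^{o[l]}$ in group $l$ and the label $\lambda_b^{+1}$.
\end{itemize}
The prompt is fixed. It has the value $1$ in groups $1,\dots,r/2$ and the value $2$ in the other groups.

\head{2) The random restriction}
Fix disjoint sets $I_1,\dots,I_N\subset\{N+3,\dots,i\}$ of size $M$. A \emph{restriction} consists of the following independent uniform choices:
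\begin{itemize}
\item a point $o_b\in\{\pm1\}^r$ and a position $J_b\in I_b$, for every $b\in[N]$;
\item a set $\mathcal B\subset[N]$ of size $n$;
\item a bit $\tau_j\in\{0,1\}$ for every $j\in\bigcup_bI_b$.
\end{itemize}
The positions $J_b$ with $b\in\mathcal B$ are called \emph{special}. Index the coordinates of $z\in[r]^n$ by $\mathcal B$ in increasing order. The context $s_c(z)$ is defined as follows.
\begin{itemize}
\item Position $b\le N$ holds $\xi_b(o_b)$, and position $N+1$ holds $\zeta_2$.
\item The special position $J_b$ holds $\xi_b(o_b^{\oplus z_b})$.
\item A position $j\in I_b$ that is not special holds $\xi_b(o_b)$ if $\tau_j=1$, and $\zeta_1$ if $\tau_j=0$.
\item All other positions, including $N+2$, hold $\zeta_1$.
\end{itemize}

\head{3) The correct label}
In every factor, examples with different labels have different values. So a factor is consistent exactly when it is constant on every label class. A factor of group $l$ is constant on the classes of labels $1$ and $2$. It fails to be constant on the class of $\lambda_b^{+1}$ exactly when $b\in\mathcal B$ and $z_b=l$. Hence the factors of group $l$ are consistent if and only if $z$ misses $l$.

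Both $\zeta_1$ and $\zeta_2$ occur in the context. A consistent factor of group $l$ therefore votes only for label $1$ if $l\le r/2$, and only for label $2$ otherwise. Any input with a consistent factor has positive probability. By Proposition~\ref{prop:post} and Lemma~\ref{lem:dual}(ii), for every restriction and for $y\in\{1,2\}$,
\begin{equation}\label{eq:sure}
\sP\bigl(y_p=y\mid s_c(z),\bx_p\bigr)=1\qquad\text{for all $z$ in the support of $\mu_y$}.
\end{equation}

\subsection{Performance analysis}

Call a function of the context \emph{admissible} if it has the form
\[
G=\text{const}+\sum_{j\le i}\psi_j(\bx_j,y_j),
\]
where $o\mapsto\psi_j(\xi_b(o))$ has degree at most two for all $j$ and $b$.

In a one-layer Transformer, every linear function of $\ba_{2i+1}$ is admissible. Indeed, the prompt is fixed, and so are its queries. Each earlier token then contributes a sum, over the heads, of products of two linear functions of that token. The image token of $\xi_b(o)$ is affine in $o$, and its label token does not depend on $o$. This is the only property of attention that we use.

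\begin{lemma}\label{lem:restrict}
Let $G$ be admissible, and let $1\le R\le M$ be an integer. The probability over the restriction that $z\mapsto\relu(G(s_c(z)))$ is not $k$-local is at most
\[
\Bigl(\frac{288\,n}{N}\Bigr)^k+\frac{nR}{M}+\frac{85\,nr^k}{\sqrt R}.
\]
\end{lemma}

\begin{proof}
For $j\in I_b$, let $F_j(o)=\psi_j(\xi_b(o))-\psi_j(\zeta_1)$. Then
\begin{equation}\label{eq:expand}
G(s_c(z))=G_\star+X+\sum_{b\in\mathcal B}F_{J_b}\bigl(o_b^{\oplus z_b}\bigr),
\qquad
X=\sum_{b=1}^N\ \sum_{\substack{j\in I_b\\ j\text{ not special}}}\tau_jF_j(o_b),
\end{equation}
where $G_\star$ depends only on $o_1,\dots,o_N$.

Let $T_b\subset I_b$ consist of $R$ positions with the largest values of $\|F_j\|$, and let $\Delta_b=\min_{j\in T_b}\|F_j\|$. These objects do not depend on the restriction. For this proof only, renumber the indices $b$ so that $\Delta_1\ge\dots\ge\Delta_N$.

\textit{Step 1. Few elements of $\mathcal B$ precede the first noisy index.}
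Call $b$ \emph{noisy} if $|F_j(o_b)|\ge\Delta_b/2$ for at least $R/288$ positions $j\in T_b$. By Lemma~\ref{lem:quad}, the fraction of $T_b$ that satisfies this inequality has expectation at least $1/144$. That expectation is also at most $\sP(b\text{ is noisy})+1/288$. So $b$ is noisy with probability at least $1/288$. The event depends only on $o_b$.

Let $H$ be the number of indices before the first noisy one, with $H=N$ if none is noisy. Then $\sP(H\ge h)\le(287/288)^h$, and $H$ is independent of $\mathcal B$. Put $\mathcal K=\mathcal B\cap[H]$. A fixed set of $k$ indices lies in $\mathcal B$ with probability at most $(n/N)^k$. Summing over such sets according to their largest element $h$ gives
\[
\sP(|\mathcal K|\ge k)\le\Bigl(\frac nN\Bigr)^k\sum_{h\ge k}\binom{h-1}{k-1}\Bigl(\frac{287}{288}\Bigr)^h=\Bigl(\frac{287\,n}{N}\Bigr)^k .
\]

\textit{Step 2. The other coordinates of $z$ have a bounded effect.}
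The probability that $J_b\in T_b$ for some $b\in\mathcal B$ is at most $nR/M$. From now on, fix all the $o_b$, all the $J_b$ and $\mathcal B$, such that $|\mathcal K|\le k-1$ and $J_b\notin T_b$ for all $b\in\mathcal B$. Only the bits $\tau_j$ remain random.

Put $\Delta=\Delta_{H+1}$ if $H<N$, and $\Delta=0$ if $H=N$. Let
\[
Y(z)=G_\star+X+\sum_{b\in\mathcal K}F_{J_b}\bigl(o_b^{\oplus z_b}\bigr).
\]
This depends on $z$ only through the coordinates in $\mathcal K$. For $b\in\mathcal B\setminus\mathcal K$ we have $\|F_{J_b}\|\le\Delta_b\le\Delta$. By Lemma~\ref{lem:quad},
\begin{equation}\label{eq:close}
|G(s_c(z))-Y(z)|\le nr\Delta\qquad\text{for all }z .
\end{equation}
If $\Delta=0$, then $\relu(G(s_c(z)))=\relu(Y(z))$ is $k$-local. So assume $\Delta>0$.

\textit{Step 3. The noise hides that effect.}
The index $H+1$ is noisy, and no position of $T_{H+1}$ is special. Thus at least $R/288$ of the bits in $X$ have coefficients of absolute value at least $\Delta/2$. Condition on the other bits and apply Lemma~\ref{lem:lo}. It shows that $X$ lies in any given half-open interval of length $\Delta/2$ with probability at most $\sqrt{288/R}\le17/\sqrt R$.

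Fix the coordinates of $z$ in $\mathcal K$. The event $|Y(z)|\le nr\Delta$ confines $X$ to a union of $4nr+1\le5nr$ such intervals. There are at most $r^{k-1}$ ways to fix these coordinates. Hence, except with probability $85nr^k/\sqrt R$, we have $|Y(z)|>nr\Delta$ for every $z$. In that case \eqref{eq:close} gives
\[
\relu\bigl(G(s_c(z))\bigr)=\one[Y(z)>0]\cdot G(s_c(z)).
\]
The first factor depends on at most $k-1$ coordinates, and the second is $1$-local by \eqref{eq:expand}. Their product is $k$-local. Adding the three exceptional probabilities proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that a reliable one-layer Transformer has
\[
D<\frac14\Bigl(\frac{N}{288\,n}\Bigr)^k .
\]
Let $\Lambda$ be its output for label $1$ minus its output for label $2$. By Definition~\ref{def:tf},
\[
\Lambda=G_0+\sum_{a=1}^D\beta_a\relu(G_a),
\]
with real coefficients $\beta_a$ and admissible functions $G_0,\dots,G_D$.

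Take $R=n_v^{8r}$. We have $k\le r$, $D\le n_v^r$ and $n,r\le n_v$. We also have $M\ge i/n_v\ge n_v^{11r}$. For $C$ large, it follows that
\[
D\Bigl(\frac{288\,n}{N}\Bigr)^k<\frac14,\qquad
\frac{DnR}{M}\le n_v^{1-2r}\le\frac14,\qquad
\frac{85\,Dnr^k}{\sqrt R}\le85\,n_v^{1-2r}\le\frac14 .
\]
By Lemma~\ref{lem:restrict} and a union bound, some restriction makes all $D$ neurons $k$-local in $z$. The term $G_0$ is $1$-local by \eqref{eq:expand}. So $\Lambda(s_c(z))$ is $k$-local, and by Lemma~\ref{lem:dual}(i) it has the same expectation under $\mu_1$ and $\mu_2$.

However, reliability and \eqref{eq:sure} give $\Lambda\ge0$ on the support of $\mu_1$. They give $\Lambda<0$ on the support of $\mu_2$, since ties go to the smaller label. This is a contradiction, so $D\ge\frac14(N/(288n))^k$.

Finally, put $\theta=n_v/(r^2\log r)\ge C$. Since $N\ge n_v/3$ and $n\le3r^2\log r$, we have $N/(288n)\ge\theta/2592\ge4\sqrt\theta$ for $C$ large. Also $k\ge c_0r/2\ge1$. Therefore $D\ge\theta^{k/2}\ge\theta^{c_0r/4}$, and the theorem holds with $c=c_0/4$.
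\end{proof}

\end{document}
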